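\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\mm}{\bar m}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{When Can Deep Transformers Count to $n$?\\
A Tight Trade-off Between Size, Dimension and Attention Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers find counting harder as the vocabulary grows. Yehudai et al.\ explained this with a size lower bound for one layer and with bounds on the Lipschitz constant of deeper models, and asked for a communication lower bound for deep models that avoids strict Lipschitz assumptions. We prove such a bound and show that it is tight. Consider $n$ tokens from a vocabulary of size $m$, and a transformer with $L$ layers, $H$ heads, value dimension $r$, fixed head dimension $d\ge2$, and query-key norm product at most $B$. Its MLPs are arbitrary, and it must tolerate inverse polynomial errors in its attention outputs. Up to polylogarithmic factors, counting the most frequent token requires
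\[
LHr\,(1+B)^{(d-1)/2}\gtrsim\min\{m,n\},
\]
and this condition is sufficient once the depth exceeds a polylogarithmic threshold. The same holds for counting a query token under causal masking. For small standard transformers in exact arithmetic, it follows that some single head needs $B\ge\min\{m,n\}^{2/(d-1)-o(1)}$, and that this exponent is optimal. We also treat growing dimension, and find that the required scale is $\Theta(\log n)$ when $d$ and $\log m$ are both $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

Language models that handle difficult reasoning problems can still miscount the words in a short list. This makes counting a useful test of what the transformer architecture can represent. Yehudai et al.~\cite{yehudai} studied two versions of the problem. In \textbf{Query Count} (QC), the model reports how often the last token occurs. In \textbf{Most Frequent Element} (MFE), it reports the largest count of any token. On the input \texttt{b a b c b a}, the answers are $2$ and $3$.

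Their lower bounds relate the dimension $d$, the vocabulary size $m$ and the context length $n$. A \emph{one-layer} transformer with $H$ heads and precision $p$ needs $dHp=\Omega(\min\{m,n\})$ to solve MFE, whatever its MLP. For deeper models they show that the Lipschitz constant of the \emph{whole network} must grow like $m^{1/d}$. The second bound is much less restrictive than the first. A steep MLP can satisfy it, and so can $O(\log(mn))$ layers that each expand distances by a constant factor. They leave open whether communication lower bounds extend to deep models without strict Lipschitz assumptions.

We give such an extension, together with a matching construction. The quantity that governs deep models is the \emph{attention scale} $B$, the largest product of a query norm and a key norm within one head. Write $\mm=\min\{m,n\}$, and let $L$ be the depth and $r$ the value dimension. Our main result (Theorem~\ref{thm:main}) is that, for every fixed head dimension $d\ge2$ and logarithmic precision, the threshold for counting is
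\begin{equation}\label{eq:intro}
LHr\,(1+B)^{(d-1)/2}=\widetilde\Theta(\mm).
\end{equation}
This holds for MFE with or without causal masking, and for QC with causal masking.

\begin{itemize}[leftmargin=*]
\item \textbf{A lower bound at every depth.} The lower bound in \eqref{eq:intro} allows arbitrary, even discontinuous, MLPs and a residual stream of any width. We require only that the model tolerate small random errors in its attention outputs.
\item \textbf{A matching construction.} Every combination of parameters above the threshold suffices, provided $L\ge C\log^3(mn)$. This includes vocabularies much larger than the context, where the head cannot resolve one key for each token.
\item \textbf{The optimal growth of the weights.} In the exact-arithmetic architecture of \cite{yehudai}, a model of subpolynomial depth, model dimension and head count needs $B\ge\mm^{2/(d-1)-o(1)}$ in some single head. The Lipschitz constants of its MLPs enter only through their logarithm. The exponent $2/(d-1)$ is attained (Theorem~\ref{thm:weights}).
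\item \textbf{Growing dimension.} For $m=n^{\Theta(1)}$ and small models of polylogarithmic depth, the required scale is $\mm^{(2+o(1))/(d-1)}\log n$ for all $d=o(\log n)$. It is $\Theta(\log n)$ at $d=\Theta(\log n)$, and decreases polynomially in $d/\log n$ beyond that point (Theorem~\ref{thm:regimes}).
\end{itemize}

\section{Related Work}

The closest work is \cite{yehudai}, whose tasks and reduction from set disjointness we build on. Behrens et al.~\cite{behrens} compare counting mechanisms in one-layer models. They observe that a constant dimension suffices if the softmax is made sharper as the vocabulary grows. Our results determine how sharp it must be, over all mechanisms and depths. Reading a count from the attention weight of one marked position is an idea from RASP \cite{weiss} and from the CountAttend construction of \cite{yehudai}.

Communication lower bounds for one attention layer were developed by Sanford et al.~\cite{sanford}. Kozachinskiy~\cite{koz} replaces the precision assumption by a bound on the MLP size, and Chakrabarti et al.~\cite{cpa} obtain exact precision thresholds for equality tasks. These results also concern one layer. Chen, Peng and Wu~\cite{cpw} prove lower bounds for constant-depth decoders on a composition task, and explain why unrestricted bounds for encoders would imply new circuit lower bounds. We can treat encoders because we charge for the attention scale. Huang et al.~\cite{limit} bound the communication complexity of a class of deep transformers whose keys and queries effectively range over a fixed finite set. We make no such restriction.

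Our protocol compresses an attention head, and the ingredients for this come from work on fast attention. Polynomial approximation for small logits is due to Alman and Song~\cite{as}, and local expansions go back to the fast Gauss transform \cite{gs}. Gupta et al.~\cite{gupta} combine polynomial approximation with discarding keys far below the maximal logit; see also \cite{hc}. Space bounds for approximating a single head appear in \cite{streaming,coresets}. To count the local expansions we adapt Dudley's argument for approximating convex bodies \cite{dudley}. The exponent $2/(d-1)$ also occurs in Bruno et al.~\cite{bruno}, as the scale at which one head becomes selective on random spherical keys. Here it is the worst-case cost of a task, over all embeddings and all layers.

\section{Setting and Problem Setup}\label{sec:setting}

\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$, use bold letters for vectors, and let $\norm{\cdot}$ be the Euclidean or operator norm. Logarithms are natural unless a base is shown. Throughout, $m,n,d\ge2$ and $\mm=\min\{m,n\}$. The positive constants $c,C$ are absolute, and $c_d,C_d$ depend only on $d$.

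\subsection{Transformers}

\paragraph{The general model.}
A transformer with parameters $(L,H,d,r,B,p)$, where $p\ge1$, reads $x_1,\dots,x_n\in[m]$. Position $i$ holds a state vector of any dimension, initially an arbitrary function of $(x_i,i)$. There are $L$ layers with $H$ heads each. In a head, the state of position $i$ determines
\[
\bq_i,\bk_i\in\reals^d,\quad \bv_i\in[-1,1]^r,\qquad \norm{\bq_i}\le B,\quad\norm{\bk_i}\le1 .
\]
Position $i$ then receives
\[
\frac{\sum_j e^{\inner{\bq_i,\bk_j}}\bv_j}{\sum_j e^{\inner{\bq_i,\bk_j}}}+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\in[-2^{-p},2^{-p}]^r .
\]
The sums range over the positions \emph{visible} to $i$: all positions in an unmasked model, and $j\le i$ in a causal model. The next state is a function of the old state and the $H$ received vectors. The answer is a function of the final state of position $n$. All these local functions are arbitrary Borel maps. They therefore cover MLPs of any size, normalization, and absolute or rotary positional embeddings.

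The model \emph{solves} a task if it is correct for every input and every choice of the errors $\boldsymbol\xi$. It \emph{weakly solves} the task if, on each input, it is correct with probability at least $2/3$ when all error coordinates are independent and uniform. Our constructions meet the first requirement, and our lower bounds need only the second. Some limit on precision is necessary: with exact outputs, one uniform head with values $(n+1)^{-x_j}$ encodes the whole histogram.

\paragraph{Standard transformers.}
We also consider the architecture of \cite{yehudai} in exact arithmetic. Here $X_i^{(0)}\in\reals^D$ is the sum of a token embedding and a positional embedding. A head has logits $\inner{W_QX_i,W_KX_j}/\sqrt d$ and values $W_VX_j$, where $W_Q,W_K\in\reals^{d\times D}$ and $W_V\in\reals^{D\times D}$. A layer adds its head outputs to $X_i$ and then applies a residual ReLU MLP with one hidden layer. The model solves a task if a fixed coordinate of $X_n^{(L)}$ is always within $1/3$ of the answer.

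For $K\ge2$, the model is \emph{$K$-bounded} if its attention weight matrices and all $X_i^{(\ell)}$ have norm at most $K$, and its MLPs are $K$-Lipschitz. The scale of a head is $\rho_Q\rho_K/\sqrt d$, where $\rho_Q$ and $\rho_K$ are the maxima of $\norm{W_QX_i}$ and $\norm{W_KX_i}$ over inputs and positions. The attention scale $B$ is the largest scale of a head.

\subsection{Counting Tasks}

With $c_z=|\{i:x_i=z\}|$, the two targets are
\[
y_{QC}=c_{x_n},\qquad y_{MFE}=\max_{z\in[m]}c_z .
\]

\subsection{The Capacity of a Head}

Our bounds for general $d$ use the quantities
\[
P=\lceil p+\log(160n^2LHr)\rceil,\qquad \lambda=P+\log\bigl(d(1+B)\bigr),\qquad g(b)=\Bigl\lfloor\frac{60P}{\log(e+P/b)}\Bigr\rfloor,
\]
with $g(0)=0$, and
\[
M=\max\Bigl\{1,\frac{B}{12\log n}\Bigr\}^{\frac{d-1}2},\qquad
\Gamma=\begin{cases}\binom{d+g(B)}{d}& B\le P,\\[4pt] 3000^d\binom{d+60P}{d}(B/P)^{\frac{d-1}2}&B>P.\end{cases}
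\]
We will see that a head can keep $M$ groups of positions apart, and that it can be summarized in $O(r\Gamma\lambda^2)$ bits. For fixed $d$, both $M$ and $\Gamma$ equal $(1+B)^{(d-1)/2}$ up to factors polynomial in $P$.

\section{Query Count}\label{sec:QC}

We first give a construction in which depth, heads, value dimension and attention scale can replace one another. We then show that no causal transformer does substantially better in fixed dimension. The proofs are in Appendix~\ref{app:QC}.

\subsection{The ClassAverage Solution}

\begin{theorem}\label{thm:QCup}
Suppose that $2^p\ge8n^2$ and
\begin{equation}\label{eq:suff}
L\ge C\log^3(mn)\Bigl(1+\frac{\mm}{HrM}\Bigr).
\end{equation}
Then, with or without causal masking, a transformer with parameters $(L,H,d,r,B,p)$ solves QC.
\end{theorem}

The construction repeats one operation, which we call $\operatorname{ClassAverage}$. Each position chooses one of $O(\mm)$ labels and a bit, and learns the average bit among the visible positions with its label. One value coordinate handles $M$ labels by placing them on a sphere. If $m\le n$, the tokens themselves serve as labels. If $m>n$, the tokens that occur compete for $O(n)$ labels through a fixed sequence of hash functions. On every input, each of them obtains a label of its own within polylogarithmically many rounds.

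\subsection{A Lower Bound at Every Depth}

\begin{theorem}\label{thm:QClow}
If a causal transformer, or an unmasked transformer with $L=1$, weakly solves QC, then
\[
LHr\,\Gamma\lambda^2\ge c\,\mm .
\]
\end{theorem}

A player who holds a prefix of the input cannot afford to send all its keys and values. She instead sends, for each head, a summary that answers every possible query. At scale $B$, directions and keys need to be resolved to within roughly $B^{-1/2}$. Only pairs in which the key nearly maximizes the logit matter. By convexity, these pairs lie near a set of dimension $d-1$. Thus about $B^{(d-1)/2}$ local Taylor expansions suffice, whatever the keys are. Appendix~\ref{app:sim} gives the details.

The mask is needed in this theorem. In a deep unmasked model, the last position can announce its token bit by bit through uniform attention, and one more uniform head counts the matches.

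\section{Most Frequent Element}\label{sec:MFE}

MFE has no single query to announce, and its lower bound holds with either mask. The proofs for this section are in Appendix~\ref{app:MFE}.

\subsection{Information Theoretic Lower Bound ($L\ge1$)}

\begin{theorem}\label{thm:MFElow}
If a causal or unmasked transformer weakly solves MFE, then
\[
LHr\,\Gamma\lambda^2\ge c\,\mm\qquad\text{and}\qquad H(d+r)\lambda+(L-1)Hr\,\Gamma\lambda^2\ge c\,\mm .
\]
Both bounds remain valid if the answer need only lie in $[\frac34y_{MFE},\frac54y_{MFE}]$.
\end{theorem}

For $L=1$ and $r=d$, the second inequality reads $dH\lambda=\Omega(\mm)$. This is the form of the one-layer bound of \cite[Theorem~5.1]{yehudai}, with $\lambda$ as the number of bits. Each further layer contributes only an additive term.

\subsection{Upper Bound: The Trade-off Is Tight}

\begin{theorem}\label{thm:MFEup}
If $2^p\ge8n^2$ and \eqref{eq:suff} holds, then with or without causal masking a transformer with parameters $(L,H,d,r,B,p)$ solves MFE.
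\end{theorem}

Taking the maximum with one sharp softmax could require a scale of order $n$, even for a small vocabulary. We avoid this by moving the counts to the last $\mm$ positions and running a tournament there. Combining the four theorems above gives our main result.

\begin{theorem}[\textbf{The counting threshold}]\label{thm:main}
Fix $d\ge2$, and consider MFE with either mask or QC with the causal mask.
\begin{enumerate}[label=(\alph*)]
\item Every transformer that weakly solves the task satisfies
\[
LHr(1+B)^{(d-1)/2}\ge c_d\,\mm/P^{d+2}.
\]
\item Some transformer solves the task whenever $2^p\ge8n^2$, $L\ge C\log^3(mn)$ and
\[
LHr(1+B)^{(d-1)/2}\ge C_d\,\mm\log^{(d+5)/2}(mn).
\]
\end{enumerate}
\end{theorem}

\subsection{Weight Magnitude in Standard Transformers}

The next result concerns exact arithmetic and involves no random errors.

\begin{theorem}\label{thm:weights}
Fix $d\ge2$, and consider MFE with either mask or QC with the causal mask.
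\begin{enumerate}[label=(\alph*)]
\item Every $K$-bounded standard transformer that solves the task satisfies
\[
LHD\,(1+B)^{(d-1)/2}\ge\frac{c_d\,\mm}{\bigl(L\log(KHDn)\bigr)^{d+2}} .
\]
In particular, if $L,H,D,\log K$ and $\log n$ are $\mm^{o(1)}$, then $B\ge\mm^{2/(d-1)-o(1)}$.
\item A $K$-bounded standard transformer solves the task with $H=1$, $D=d+2$, $L=O(\log^3(mn))$, with $K$ and the MLP width polynomial in $mn$, and with
\[
B\le12\,(17\mm)^{2/(d-1)}\log n .
\]
\end{enumerate}
\end{theorem}

If the hidden states have norm at most $R$, then in the regime of part (a) a single head has
\[
\norm{W_Q}\,\norm{W_K}\ge\mm^{2/(d-1)-o(1)}/R^2 .
\]
Theorems~4.5 and~5.2 of \cite{yehudai} bound a different quantity, the end-to-end Lipschitz constant, with exponent $1/d$. That cost can be divided among the layers or paid by the MLPs. The cost above falls on one head, even when every MLP has a quasipolynomial Lipschitz constant.

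\section{Growing Dimension}\label{sec:dim}

We now let $d$ grow with $n$, keeping the rest of the model small. Let $B^*$ be the infimum of the scales at which the task can be solved in the general model, with the other parameters given.

\begin{theorem}\label{thm:regimes}
Let $n\to\infty$ with $\log m=\Theta(\log n)$, $7\log_2n\le p=O(\log n)$, $L\ge\log^5n$ and $LHr=n^{o(1)}$. For MFE with either mask, and for QC with the causal mask,
\[
B^*=\begin{cases}
\mm^{(2+o(1))/(d-1)}\log n&\text{if }2\le d=o(\log n),\\
\Theta(\log n)&\text{if }d=\Theta(\log n),\\
(d/\log n)^{-\Theta(1)}\log n&\text{if }d/\log n\to\infty\text{ and }d\le n.
\end{cases}
\]
\end{theorem}

The change of behavior thus occurs at head dimension of order $\log m$. Below it, the model needs a sharp softmax. Above it, the model can test equality of tokens by combining several soft heads. The proof is in Appendix~\ref{app:dim}.

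\section{Conclusions and Future Work}

We extended the communication lower bound for counting to transformers of any depth with arbitrary MLPs, and matched it up to polylogarithmic factors in every fixed dimension $d\ge2$. Depth, heads and value dimension each contribute linearly, while the attention scale contributes with exponent $(d-1)/2$.

Three limitations remain. First, our lower bounds cover models that tolerate small errors and exact models with bounded weights. They do not cover a model that exploits the particular bit patterns of a deterministic rounding rule. Second, the constructions use polylogarithmic depth and wide MLPs, so the full trade-off at constant depth or with narrow MLPs is open. Third, we have not determined the polylogarithmic factors, or the exponent in the last case of Theorem~\ref{thm:regimes}.

\appendix

\section{Simulating a Transformer by a Protocol}\label{app:sim}

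Consider a nonempty list of at most $n$ keys $\bk_j$ in the unit ball of $\reals^d$, with values $\bv_j\in[-1,1]^r$. Put
\[
Z(\bq)=\sum_je^{\inner{\bq,\bk_j}},\qquad N(\bq)=\sum_je^{\inner{\bq,\bk_j}}\bv_j .
\]
A \emph{summary of accuracy $\theta$ and radius $b$} is a bit string from which a fixed decoder computes $Z(\bq)$ and every coordinate of $N(\bq)$ to within $\theta Z(\bq)$, for all $\norm\bq\le b$. We use $P,\lambda,g,\Gamma$ from Section~\ref{sec:setting}. In particular, $n\le e^P$ and $P\ge7$. A set is \emph{$\delta$-separated} if its points are at mutual distance at least $\delta$.

\subsection{Small Logits}

The first lemma is the polynomial method of \cite{as}, with a count of the bits.

\begin{lemma}\label{lem:taylor}
For $0\le b\le7P$, there is a summary of accuracy $2e^{-P}$ and radius $b$ with $O\bigl(r\binom{d+g(b)}dP\log(dP)\bigr)$ bits.
\end{lemma}

\begin{proof}
Let $g=g(b)\le60P$, and let $T_g$ be the Taylor polynomial of $\exp$ of degree $g$. We claim that
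\begin{equation}\label{eq:taylor}
|e^z-T_g(z)|\le e^{-P}e^z\qquad\text{for }|z|\le b.
\end{equation}
This is clear for $b=0$. Otherwise put $y=P/b\ge1/7$ and $\ell=\log(e+y)$. Then $e^\ell\le21y$ and $g+1\ge60P/\ell$, so
\[
\frac{g+1}{eb}\ge\frac{60y}{e\ell}\ge\frac{e^\ell}{\ell}\ge e^{\ell/2}.
\]
By the Lagrange remainder formula, the relative error is at most $e^b(eb/(g+1))^{g+1}\le e^{7P-30P}$. This proves \eqref{eq:taylor}.

Let $v_j$ be one coordinate of $\bv_j$, or $v_j=1$ in the case of $Z$. In multi-index notation,
\[
\sum_jv_jT_g(\inner{\bq,\bk_j})=\sum_{|\alpha|\le g}\frac{\bq^\alpha}{\alpha!}\mu_\alpha,\qquad \mu_\alpha=\sum_jv_j\bk_j^\alpha\in[-n,n].
\]
Store each of the $\binom{d+g}d$ moments to within $\eta=e^{-8P}(1+b\sqrt d)^{-g}$, using $O(P\log(dP))$ bits. The rounding changes the sum by at most
\[
\eta\sum_{s\le g}\frac{\norm\bq_1^s}{s!}\le\eta(1+b\sqrt d)^g=e^{-8P}\le e^{-P}Z(\bq),
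\]
since $Z(\bq)\ge e^{-b}$. By \eqref{eq:taylor}, truncation contributes at most another $e^{-P}Z(\bq)$.
\end{proof}

\subsection{Large Logits}

Let $0<\delta\le1$. For a unit vector $\bu$ and a key $\bk$, call $(\bu,\bk)\in\reals^{2d}$ \emph{exposed} if
\[
\inner{\bu,\bk'-\bk}\le2\delta^2\qquad\text{for every key }\bk'.
\]
Following Dudley~\cite{dudley}, we count exposed pairs by pushing them outward to a sphere.

\begin{lemma}\label{lem:pack}
A $5\delta$-separated set of exposed pairs has at most $2d(5/\delta)^{d-1}$ elements.
\end{lemma}

\begin{proof}
Map $(\bu,\bk)$ to the point $\by=\bk+s\bu$ with $s>0$ and $\norm\by=2$. The triangle inequality gives $1\le s\le3$. For two exposed pairs,
\begin{align*}
\norm{\by-\by'}^2&=\norm{\bk-\bk'}^2+\norm{s\bu-s'\bu'}^2+2s\inner{\bu,\bk-\bk'}+2s'\inner{\bu',\bk'-\bk}\\
&\ge\norm{\bk-\bk'}^2+\norm{\bu-\bu'}^2-24\delta^2 ,
\end{align*}
where we used $\norm{s\bu-s'\bu'}^2=(s-s')^2+ss'\norm{\bu-\bu'}^2$. Hence the images are $\delta$-separated. The open balls of radius $\delta/2$ around them are disjoint and lie between the spheres of radii $2\pm\delta/2$. Their number is at most
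\[
\frac{(2+\delta/2)^d-(2-\delta/2)^d}{(\delta/2)^d}\le2d(1+4/\delta)^{d-1}\le 2d(5/\delta)^{d-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:summary}
For every $B\ge0$, there is a summary of accuracy $8ne^{-P}$ and radius $B$ with $O(r\Gamma\lambda^2)$ bits.
\end{lemma}

\begin{proof}
For $B\le P$ use Lemma~\ref{lem:taylor}. Assume $B>P$. Round each key coordinate toward zero to a multiple of $e^{-P}/(B\sqrt d)$. Every logit changes by at most $e^{-P}$, so $Z$ and the coordinates of $N$ change by at most $2e^{-P}Z$. It therefore suffices to summarize the rounded keys with accuracy $3ne^{-P}$. From now on, all keys are the rounded ones.

Lemma~\ref{lem:taylor} handles $\norm\bq\le P$. For each $T\in\{2P,4P,\dots\}$ with $T<2B$, we handle the queries $\bq=t\bu$ with $\norm\bu=1$ and $T/2<t\le T$. Set $\delta=\sqrt{P/T}$. If $(\bu,\bk)$ is not exposed, some other key has a logit larger by at least $2t\delta^2\ge P$. Thus
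\begin{equation}\label{eq:drop}
e^{\inner{\bq,\bk}}\le e^{-P}Z(\bq)\qquad\text{if }(\bu,\bk)\text{ is not exposed.}
\end{equation}

\emph{Cells.} Fix maximal $\delta$-separated subsets of the unit sphere and of the unit ball, independently of the data. Partition the sphere and the ball into the corresponding nearest-center cells, breaking ties in a fixed order. Each point is within $\delta$ of its center. A pair $(U,V)$ of a direction cell and a key cell is \emph{active} if $U\times V$ contains an exposed pair.

Take a maximal $5\delta$-separated set of exposed pairs. The center of every active pair of cells is within $(5+\sqrt2)\delta<6.5\delta$ of this set. These centers are $\delta$-separated in $\reals^{2d}$, so by volume a ball of radius $6.5\delta$ contains at most $14^{2d}$ of them. By Lemma~\ref{lem:pack}, the number of active pairs is at most
\begin{equation}\label{eq:active}
14^{2d}\cdot2d(5/\delta)^{d-1}\le2000^d(T/P)^{(d-1)/2}.
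\end{equation}

\emph{One active pair.} Let $\bu_0$ be the center of $U$. Let $J(U,V)$ be the set of indices $j$ such that $\bk_j\in V$ and $(\bu,\bk_j)$ is exposed for some $\bu\in U$. Choose one of these keys as an anchor $\ba$. For $j\in J(U,V)$ we have $\norm{\bk_j-\ba}\le2\delta$. If $\bu\in U$ exposes $\bk_j$, then
\[
\inner{\bu_0,\ba-\bk_j}\le\inner{\bu,\ba-\bk_j}+\norm{\bu-\bu_0}\norm{\ba-\bk_j}\le4\delta^2 .
\]
Exchanging the roles of $\ba$ and $\bk_j$ gives $|\inner{\bu_0,\bk_j-\ba}|\le4\delta^2$.

Let $\Lambda$ be the symmetric linear map that multiplies $\bu_0$ by $\delta$ and fixes $\bu_0^\perp$. For a query $\bq=t\bu$ with $\bu\in U$, put
\[
\tilde\bk_j=\frac{\Lambda^{-1}(\bk_j-\ba)}{\sqrt{20}\,\delta},\qquad\tilde\bq=\sqrt{20}\,\delta\,\Lambda\bq .
\]
The components of $\Lambda^{-1}(\bk_j-\ba)$ along and orthogonal to $\bu_0$ have norms at most $4\delta$ and $2\delta$. Both components of $\Lambda\bu$ have norm at most $\delta$. Therefore
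\[
\norm{\tilde\bk_j}\le1,\qquad\norm{\tilde\bq}\le\sqrt{40}\,T\delta^2\le7P,\qquad\inner{\bq,\bk_j}=\inner{\bq,\ba}+\inner{\tilde\bq,\tilde\bk_j}.
\]
We store $T$, the index of $U$, the anchor $\ba$, and the summary of radius $7P$ from Lemma~\ref{lem:taylor} for $(\tilde\bk_j,\bv_j)_{j\in J(U,V)}$. The decoder evaluates it at $\tilde\bq$ and multiplies by $e^{\inner{\bq,\ba}}$. This gives the contribution of $J(U,V)$ to $Z$ and $N$, with error at most $2e^{-P}$ times its contribution to $Z$.

\emph{Decoding.} Given $\bq$, find its $T$ and $U$, and add the contributions of all active pairs $(U,V)$. For fixed $U$, the sets $J(U,V)$ are disjoint, and they include every key exposed in the direction of $\bq$. By \eqref{eq:drop}, the total error is at most $(n+2)e^{-P}Z(\bq)\le3ne^{-P}Z(\bq)$.

\emph{Size.} There are at most $(3/\delta)^d$ direction cells, and the anchor is a grid point. So $T$, $U$ and $\ba$ take $O(d\lambda)$ bits, and one active pair takes $O\bigl(r\binom{d+60P}d\lambda^2\bigr)$ bits in all. The sum of \eqref{eq:active} over $T$ is geometric, and is at most $4\cdot3000^d(B/P)^{(d-1)/2}$. This gives the stated size.
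\end{proof}

\subsection{The Protocol}

\begin{lemma}\label{lem:protocol}
Let Alice hold a nonempty proper prefix of the input and Bob the rest. There is a randomized protocol, using $O(Hr\Gamma\lambda^2)$ bits per layer, in which Bob's output is within total variation distance $1/10$ of the transformer's answer under independent uniform errors. If the transformer is causal or $L=1$, only Alice speaks. If Bob may speak, the last layer can instead be simulated with $O(H(d+r)\lambda)$ bits.
\end{lemma}

\begin{proof}
Each player maintains the states of their own positions. In each head, each player sends the summary of Lemma~\ref{lem:summary} for their keys and values. Bob's summary is not needed in a causal model or in the last layer. For each of their queries, the players compute their own part of the numerator and denominator exactly, and read the other part from the summary. They divide, add fresh uniform errors, and apply the local maps.

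Let $\theta=8ne^{-P}\le1/2$, and let $Z$ be the full denominator for a query. The denominator and each numerator coordinate are known to within $\theta Z$, and the true ratios lie in $[-1,1]$. Each computed ratio is therefore off by at most $2\theta/(1-\theta)\le4\theta$. Two uniform distributions on intervals of length $2^{1-p}$ whose centers differ by at most $4\theta$ are at total variation distance at most $2\theta2^p$.

Couple the protocol and the transformer layer by layer, using a maximal coupling of each output coordinate as long as all states agree. There are $nLHr$ coordinates. The probability of any disagreement is at most
\[
nLHr\cdot2\theta2^p=16n^2LHr\,2^pe^{-P}\le1/10 .
\]
No continuity of the local maps is used.

In the last layer only position $n$ matters. For each head, Bob may send its query to within Euclidean distance $e^{-P}$, rounding toward zero. This takes $O(d\lambda)$ bits. Alice evaluates her $\log Z$ and $N/Z$ at this query and returns them to within $e^{-P}$ per coordinate, using $O(r\lambda)$ bits. This determines her part with accuracy $6e^{-P}\le\theta$, so the same coupling applies.
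\end{proof}

We use two classical lower bounds. Both concern randomized protocols that succeed on every input with probability at least a fixed constant greater than $1/2$.
\begin{itemize}[leftmargin=*]
\item \emph{Index} \cite{knr}. Alice holds $a\in\{0,1\}^s$, Bob holds $i\in[s]$ and must output $a_i$, and only Alice speaks. This requires $\Omega(s)$ bits.
\item \emph{Disjointness} \cite{ks,raz}. Deciding whether the players' subsets of $[s]$ intersect requires $\Omega(s)$ bits, with any number of rounds.
\end{itemize}
Applied to a transformer that weakly solves its task, Lemma~\ref{lem:protocol} gives success probability at least $2/3-1/10>1/2$.

\section{Proofs from Section~\ref{sec:QC}}\label{app:QC}

\subsection{Proof of Theorem~\ref{thm:QCup}}

In a \emph{round} of $\operatorname{ClassAverage}$, each position chooses a label in $[17\mm]$ and a bit, as functions of its state. It learns the exact fraction of ones among the visible positions with the same label. A \emph{class} is the set of all positions with a given label. One label is reserved for idle positions.

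\begin{lemma}\label{lem:round}
If $2^p\ge8n^2$, a round can be implemented in $\lceil2G/(Hr)\rceil$ layers, where $G=\lceil17\mm/M\rceil$.
\end{lemma}

\begin{proof}
If $B\le12\log n$, take a code consisting of one unit vector. Otherwise let $\gamma=\sqrt{12\log n/B}$. A maximal $\gamma$-separated subset of the unit ball of $\reals^{d-1}$ has at least $\gamma^{-(d-1)}=M$ points, by volume. Lifting it to the upper unit hemisphere gives a $\gamma$-separated code in $\reals^d$.

Assign to the labels distinct pairs consisting of a group in $[G]$ and a codeword. A position with codeword $\bw$ uses key $\bw$ and query $B\bw$. Equal codewords give logit $B$, and different codewords give at most $B-B\gamma^2/2=B-6\log n$. Each position sees itself, so the total attention weight on other codewords is at most $n^{-5}\le1/(8n^2)$.

Hence a value coordinate containing bits returns their average over the visible positions with the same codeword, to within $1/(8n^2)+2^{-p}\le1/(4n^2)$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$, so this average can be recovered exactly.

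For each group use two value coordinates. The first contains the indicator that the position belongs to the group, and the second contains this indicator times the position's bit. A position divides the second average for its group by the first, which is positive. Each layer provides $Hr$ of the $2G$ coordinates.
\end{proof}

The following routines run in all classes at once, under either mask. They use the fact that the first member of a class, its \emph{leader}, is visible to every member.
\begin{itemize}[leftmargin=*]
\item \emph{Election}, in $O(\log n)$ rounds. All members start as candidates. Go through the binary digits of the position index, most significant first. Candidates whose current digit is $0$ send bit $1$, and all other members send $0$. A candidate whose digit is $1$ withdraws if it sees a positive average. By induction and the minimality of the leader's index, the candidates are exactly the members that agree with the leader on the digits processed so far. Only the leader remains at the end.
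\item \emph{Broadcast}, in one round per bit. The leader sends the bit and the other members send $0$.
\item \emph{Count}, in one round. The leader sends $1$ and the others send $0$. Each member learns the reciprocal of the number of members visible to it.
\end{itemize}

For $m>n$ we use multilevel hashing \cite{bk}, with a worst-case analysis of the kind used for online matching in expanders \cite{mrs}.

\begin{lemma}\label{lem:own}
In $O(\log^3(mn))$ rounds, every position $i$ can learn the number $f_i$ of visible occurrences of $x_i$.
\end{lemma}

\begin{proof}
If $m\le n$, use $x_i$ as the label, elect leaders, and count. Suppose $m>n$, and let $\tau=\lceil\log_2m\rceil+1$. We claim that there are maps $h_1,\dots,h_\tau:[m]\to[16n]$ such that
\begin{equation}\label{eq:hash}
\max_t|h_t(S)|>|S|/2\qquad\text{for all }S\subseteq[m]\text{ with }1\le|S|\le n.
\end{equation}
Choose the maps independently and uniformly, and let $|S|=s$. If $|h_t(S)|\le s/2$, then at least $s/2$ elements of $S$ collide with an earlier element. Each collision has conditional probability at most $1/16$, so this event has probability at most $2^s16^{-s/2}=2^{-s}$. Thus \eqref{eq:hash} fails with probability at most $\sum_{s=1}^nm^s2^{-s\tau}<1$. Fix maps for which it holds.

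Initially all positions are unresolved. In a \emph{stage} with map $h$, each unresolved position takes label $h(x_i)$. Each class elects a leader, which broadcasts its token. Members with a different token become idle for the rest of the stage. The remaining members run Count and become resolved.

All occurrences of a token are resolved in the same stage, so they obtain the correct values $f_i$. If $S$ is the set of unresolved tokens, a stage resolves exactly $|h(S)|$ of them.

A \emph{pass} runs the stages $h_1,\dots,h_\tau$. Suppose it reduces $S$ to a nonempty set $S'$. The tokens of $S'$ are unresolved throughout the pass, so by \eqref{eq:hash} some stage resolves more than $|S'|/2$ tokens. Hence $|S|-|S'|>|S'|/2$, and $|S'|<\frac23|S|$. After $O(\log n)$ passes every token is resolved. A pass has $O(\log m)$ stages of $O(\log(mn))$ rounds each.
\end{proof}

Since $y_{QC}=f_n$ and $\lceil2G/(Hr)\rceil=O(1+\mm/(HrM))$, the two lemmas prove the theorem.\qed

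\subsection{Proof of Theorem~\ref{thm:QClow}}

\begin{proof}
We reduce from Index with $s=\mm-1$. Alice holds the first $n-1$ positions. She sets $x_j=j$ if $j\le s$ and $a_j=1$, and $x_j=\mm$ otherwise. Bob sets $x_n=i$. Then $y_{QC}=1+a_i$. Lemma~\ref{lem:protocol} gives a one-way protocol with $O(LHr\Gamma\lambda^2)$ bits, and this must be $\Omega(s)$.
\end{proof}

\section{Proofs from Section~\ref{sec:MFE}}\label{app:MFE}

\subsection{Proof of Theorem~\ref{thm:MFElow}}

\begin{proof}
We use the reduction of \cite{yehudai}, with repetitions to reach length exactly $n$. We may assume $\mm\ge5$. Let $s=\lfloor\mm/5\rfloor$ and $t=\lfloor n/(2s)\rfloor\ge2$, and fix distinct tokens $a_j,b_j,z_j$ for $j\in[s]$.

For each $j$, Alice writes $t$ copies of $z_j$ if $j$ is in her set, and $t$ copies of $a_j$ otherwise. Bob does the same with $z_j$ and $b_j$. Fewer than $2s$ positions remain, and Bob fills them with distinct new tokens. This uses at most $5s\le m$ tokens.

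Now $y_{MFE}=2t$ if the sets intersect, and $y_{MFE}=t$ otherwise. An answer with relative error $1/4$ distinguishes these cases. The two versions of Lemma~\ref{lem:protocol}, together with the lower bound for Disjointness, give the two inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:MFEup}}

\begin{proof}
Compute the counts $f_i$ by Lemma~\ref{lem:own}. We give each of the last $\mm$ positions a score, so that the largest score is $y_{MFE}$. If $m\ge n$, the score of position $i$ is $f_i$.

If $m<n$, let each position $i\le n-m$ take label $x_i$, and let position $n-m+z$ take label $z$, for $z\in[m]$. After Election and Count, position $n-m+z$ subtracts one and obtains the number $A_z$ of occurrences of $z$ among the first $n-m$ tokens. Its score is $\max\{A_z,f_{n-m+z}\}$. No score exceeds $y_{MFE}$. If a most frequent token $z$ occurs among the last $m$ positions, its last occurrence $i$ has $f_i=y_{MFE}$. Otherwise $A_z=y_{MFE}$.

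Now run a fixed tournament on the last $\mm$ positions. At each level, pair the surviving positions and give each pair its own label. The earlier member broadcasts its score. The later member keeps the larger score and survives, as does any unpaired position. After $O(\log\mm)$ levels of $O(\log n)$ rounds, position $n$ holds $y_{MFE}$. The total is $O(\log^3(mn))$ rounds, and Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) If $B>n^2$, then $(1+B)^{(d-1)/2}\ge\mm$ and there is nothing to prove. Otherwise $\lambda\le C_dP$. Also $\Gamma\le C_dP^d(1+B)^{(d-1)/2}$. Substitute these bounds in Theorems~\ref{thm:QClow} and~\ref{thm:MFElow}.

(b) We have $M\ge\bigl((1+B)/(1+12\log n)\bigr)^{(d-1)/2}$. With large enough constants, the hypotheses therefore imply \eqref{eq:suff}. Apply Theorems~\ref{thm:QCup} and~\ref{thm:MFEup}.
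\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

\begin{proof}
(a) We convert the standard transformer to the general model with $r=D$. In each head, project $W_QX_i$, $W_KX_i$ and $W_VX_i$ onto the balls of radii $\rho_Q$, $\rho_K$ and $K^2$. These projections are $1$-Lipschitz and do not change any exact run. Rescale the keys and queries to have norms at most $1$ and $B$, without changing the logits. Divide the values by $K^2$, and multiply the received vector by $K^2$.

Fix an input and any admissible errors, and put $\eta=\sqrt D\,2^{-p}$. Let $\Delta_\ell$ be the largest distance between a perturbed state and the exact state after layer $\ell$, so $\Delta_0=0$. Since $\rho_Q,\rho_K\le K^2$, a logit in layer $\ell$ changes by at most $2K^3\Delta_{\ell-1}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence a head output changes by at most $(4K^5+K)\Delta_{\ell-1}+K^2\eta$. Including the residual connections and the MLP,
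\[
\Delta_\ell\le(1+K)\bigl((1+5HK^5)\Delta_{\ell-1}+HK^2\eta\bigr)\le12HK^6(\Delta_{\ell-1}+\eta).
\]
Thus $\Delta_L\le(24HK^6)^L\eta$. Some $p=O(L\log(KH)+\log D)$ makes this at most $1/10$. Rounding the output coordinate to the nearest integer then solves the task in the general model, with $P=O(L\log(KHDn))$. Apply Theorem~\ref{thm:main}(a).

(b) Take $B=12(17\mm)^{2/(d-1)}\log n$ and $H=r=1$ in the constructions above. Then $M=17\mm$ and $G=1$, so the depth is $O(\log^3(mn))$. At any time, a position needs only its index, its token, and a constant number of flags, integers and fractions of $O(\log(mn))$ bits. Encode this state by an integer $0\le\sigma\le(mn)^{O(1)}$.

Use columns $(\bw,v,s)\in\reals^d\times\reals\times\reals$, where $\bw$ and $v$ are the codeword and value for the coming layer, and $s=3\sigma$. Let $W_K$ extract $\bw$, let $W_Q=B\sqrt d\,W_K$, and let $W_V$ map $(\bw,v,s)$ to $(0,0,v)$. Attention changes only the last coordinate. By the proof of Lemma~\ref{lem:round}, it ends within $1/(8n^2)$ of $3\sigma+f$, where $f\in[0,1]$ is the desired average.

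These intervals, one for each pair $(\sigma,f)$, are polynomially many and are separated by gaps of at least $3/(4n^2)$. On each of them the residual MLP must output
\[
(\bw_{\rm new}-\bw,\ v_{\rm new}-v,\ 3\sigma_{\rm new})-(0,0,s),
\]
and the first vector is determined by $(\sigma,f)$ and the layer. Interpolate linearly between the intervals. The result is a piecewise linear function of the single variable $s$, with polynomially many pieces and polynomially bounded slopes. A ReLU network with one hidden layer of polynomial width computes it.

Finally, use token embeddings $(0,0,3x)$ and positional embeddings $(0,0,3mi)$. Their sum determines $(x,i)$, so one initial layer with zero attention matrices can produce the first columns in the same way. The last MLP writes the answer in the last coordinate.
\end{proof}

\section{Proofs from Section~\ref{sec:dim}}\label{app:dim}

\subsection{Proof of Theorem~\ref{thm:regimes}}

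\begin{proof}
Here $P=\Theta(\log n)$ and $\log\mm=\Theta(\log n)$. Write $x=d/\log n$.

\emph{Lower bounds.} We may assume $B\le n^3$, so $\lambda=O(\log n)$. Theorems~\ref{thm:QClow} and~\ref{thm:MFElow} give
\begin{equation}\label{eq:gam}
\Gamma\ge\mm^{1-o(1)}\ge n^{a}
\end{equation}
for some constant $a>0$ and all large $n$.

If $d=o(\log n)$, then $3000^d\binom{d+60P}d\le\bigl(3000e(1+60P/d)\bigr)^d=n^{o(1)}$. So \eqref{eq:gam} forces $B>P$ and $(B/P)^{(d-1)/2}\ge\mm^{1-o(1)}$, as required.

In the other two cases there is nothing to prove if $B>P$. For $B\le P$, put $g=g(B)$. Then \eqref{eq:gam} gives $g\ge1$ and
\[
\phi(g):=g\log\bigl(e(1+d/g)\bigr)\ge a\log n .
\]
The function $\phi$ is increasing. If $d=\Theta(\log n)$, the inequality forces $g=\Omega(\log n)$. Hence $\log(e+P/B)\le60P/g=O(1)$, and $B=\Omega(\log n)$.

If $x\to\infty$, then $g_0=a\log n/(2\log x)$ satisfies $\phi(g_0)=(a/2+o(1))\log n$. Hence $g>g_0$ and $\log(e+P/B)=O(\log x)$. This gives $B\ge x^{-O(1)}\log n$.

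\emph{Upper bounds for $d=O(\log n)$.} Theorems~\ref{thm:QCup} and~\ref{thm:MFEup} give $B^*\le12(17\mm)^{2/(d-1)}\log n$. This is $O(\log n)$ when $d=\Theta(\log n)$. When $d=o(\log n)$, we have $12^{d-1}=\mm^{o(1)}$, so it equals $\mm^{(2+o(1))/(d-1)}\log n$.

\emph{Upper bound for $x\to\infty$.} We implement a round of $\operatorname{ClassAverage}$ in a different way. Let $\kappa=\lceil3\log n/\log x\rceil$. For large $n$,
\[
\kappa\le\frac{4\log n}{\log x}\le\log n,\qquad\lfloor d/\kappa\rfloor^\kappa\ge x^{2\kappa/3}\ge n^2\ge17\mm .
\]
Write each label with $\kappa$ digits in base $\lfloor d/\kappa\rfloor$. Its codeword $\bw\in\reals^d$ is the concatenation of the one-hot encodings of the digits, padded with zeros and divided by $\sqrt\kappa$. Let $t_{ij}$ be the number of digits on which the labels of positions $i$ and $j$ agree. Set
\[
B=2e\kappa\,n^{-1/\kappa}\le2e\,x^{-1/4}\log n\le\log n,\qquad\beta=B/\kappa^2 .
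\]

First, position $1$ announces its label bit by bit using uniform attention, so that each position $i$ knows $t_{i1}$. For each $s=0,\dots,\kappa$, use keys $\bw_j$ and queries $s\beta\kappa\bw_i$. The queries have norm at most $B$, and the logits are $s\beta t_{ij}\in[0,B]$. With $b_j$ the chosen bits and sums over the positions visible to $i$, put
\[
Z_s=\sum_je^{s\beta t_{ij}},\qquad S_s=\sum_jb_je^{s\beta t_{ij}}.
\]
Using the indicator of $j=1$ as the value returns $e^{s\beta t_{i1}}/Z_s\ge n^{-2}$. Using $b_j$ returns $S_s/Z_s$. From these, position $i$ computes $Z_s$ and $S_s$ to within $O(n^52^{-p})$.

Consider the polynomial
\[
Q(z)=\prod_{t=0}^{\kappa-1}\frac{z-e^{\beta t}}{e^{\beta\kappa}-e^{\beta t}}=\sum_{s=0}^\kappa\alpha_sz^s .
\]
The number $Q(e^{\beta t_{ij}})$ is $1$ if $i$ and $j$ have the same label, and $0$ otherwise. Thus $\sum_s\alpha_sZ_s$ is the number of visible members of the class of $i$, and $\sum_s\alpha_sS_s$ is the number of those with bit $1$. Moreover,
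\[
\sum_s|\alpha_s|\le\prod_{t=0}^{\kappa-1}\frac{2}{\beta(\kappa-t)}\le\Bigl(\frac{2e}{\beta\kappa}\Bigr)^\kappa=n .
\]
Both integers are therefore known to within $O(n^62^{-p})<1/2$, and rounding recovers them.

A round takes $O(\log n)$ layers. Both tasks are thus solved in $O(\log^4n)\le L$ layers, and $B^*\le2e\,x^{-1/4}\log n$.
\end{proof}

\end{document}
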